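# The Size of the Model Selected by Mirror-Stratifiable Regularizers under Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the irrepresentable condition fails, regularized empirical risk minimization can select a model that is too large. Existing theory bounds this model by the stratum of a dual certificate, but does not say how large that stratum is. We compute it for a covariance with prescribed spectrum and uniformly random eigenvectors, when the model dimension is proportional to the ambient dimension $p$. The covariance may be singular or severely ill-conditioned. For a general convex regularizer, we show that any event which is very unlikely for the projection of a Gaussian vector onto the subdifferential is also very unlikely for the certificate. The spectrum enters through one explicit function, an effective sample size. This determines the number of variables selected by the Lasso up to $O(\sqrt{p\log p})$, and the rank selected by the nuclear norm up to $p^\varepsilon$, for every $\varepsilon>0$. Variance-reduced stochastic proximal algorithms identify the same model. For Gaussian features, the result describes the regime between the thresholds for recovery and for exact model selection.

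## 1 Introduction

**Regularized empirical risk minimization.** Given data $(x_i,y_i)_{i=1}^n$ in $\mathbb R^p\times\mathbb R$ and a convex regularizer $R:\mathbb R^p\to\mathbb R$, a low-complexity vector $w_0$ is estimated by a solution $\widehat w$ of
$$\min_{w\in\mathbb R^p}\ \lambda R(w)+\frac1{2n}\sum_{i=1}^n(\langle x_i,w\rangle-y_i)^2.\tag{P$_{\lambda,n}$}$$
Put $\widehat C=\frac1n\sum_i x_ix_i^\top$, $\widehat u=\frac1n\sum_i y_ix_i$ and $\widehat\eta=(\widehat u-\widehat C\widehat w)/\lambda\in\partial R(\widehat w)$. Model consistency is studied along sequences of problems with
$$\lambda\to0,\qquad \widehat C\to C,\qquad(\widehat u-\widehat Cw_0)/\lambda\to0.\tag{H$_\lambda$}$$
In learning, $C=\mathbb E[xx^\top]$ and $\mathbb E[yx]=Cw_0$. Then (H$_\lambda$) holds almost surely for i.i.d. data with finite fourth moments, if $\lambda_n\to0$ and $\lambda_n\sqrt{n/\log\log n}\to\infty$. In compressed sensing, the features are fixed, $C=\widehat C$, and the noise is $o(\lambda)$.

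**Measuring the enlarged model.** Fadili, Garrigos, Malick and Peyré (2019) proved that the model of $\widehat w$ eventually lies between that of $w_0$ and a larger one, determined by a dual certificate $\eta_0$. Their motivation was that correlated designs lead to larger models. The certificate solves a $p$-dimensional convex program, however, so their theorem does not tell how much larger the model is, or how this depends on the correlations. Duval and Peyré (2015) raised the same question for the Lasso with independent Gaussian features.

We answer it for a typical covariance with a given spectrum. We show that correlation has the same effect as a lack of samples, and we compute the equivalent sample size.

**Measuring the model found by algorithms.** For the $\ell_1$ and nuclear norms, the upper model is almost surely attained in our setting. Our formulas therefore give the actual complexity of $\widehat w$, and of the late iterates of SAGA and Prox-SVRG.

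**Paper organization.** Section 2 introduces the objects involved, and Section 3 states the results and compares them with the literature. Section 4 reduces the main theorem to three propositions. Section 5 evaluates the formulas on examples. The supplementary material contains all remaining proofs.

## 2 Low-complexity models

**Strata and dual certificate.** Let $\mathcal J_R(M)=\bigcup_{w\in M}\operatorname{ri}\partial R(w)$. Following Fadili, Malick and Peyré (2018), $R$ is *mirror-stratifiable* if $\mathcal J_R$ is an order-reversing bijection, with inverse $\mathcal J_{R^*}$, between stratifications of $\operatorname{dom}\partial R$ and $\operatorname{dom}\partial R^*$. Here $M\le M'$ means $M\subset\operatorname{cl}M'$. Write $M_w$ and $M^*_\eta$ for the strata containing $w$ and $\eta$. With $F=\partial R(w_0)$, the result of Fadili et al. (2019) reads
$$M_{w_0}\le M_{\widehat w}\le\mathcal J_{R^*}(M^*_{\eta_0}),\qquad \eta_0=\operatorname{argmin}\{\langle C^\dagger\eta,\eta\rangle:\eta\in F\cap\operatorname{Im}C\}.\tag{1}$$

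Let $\sigma_F=R'(w_0;\cdot)$ be the support function of the compact set $F$. We use the linearized problem
$$\min_{h\in\mathbb R^p}\ \tfrac12\langle Ch,h\rangle+\sigma_F(h).\tag{P$'$}$$
If $h_0$ solves it, then $\eta_0=-Ch_0$. Indeed, $-Ch_0\in F$, and $h_0$ is normal to $F$ at that point, which implies optimality in (1).

**The Gaussian model.** Assume $0\notin F$. For $g\sim\mathcal N(0,I_p)$ and $\mu>0$, set
$$\eta_\mu=\operatorname{Proj}_F(g/\mu),\qquad h_\mu=g-\mu\eta_\mu,\qquad S(\mu)=\mathbb E\|h_\mu\|^2,\qquad K(\mu)=\mathbb E\langle g,h_\mu\rangle,$$
and put $S(0)=K(0)=p$. Since $\|h_\mu\|=\operatorname{dist}(g,\mu F)$ is convex in $\mu$, so is $\sqrt S$. Moreover $S(\mu)\to\infty$ as $\mu\to\infty$, and differentiating the squared distance gives
$$\mu S'(\mu)=-2\mu\,\mathbb E\langle h_\mu,\eta_\mu\rangle=2\big(S(\mu)-K(\mu)\big).\tag{2}$$
Let $\mu_0$ be the largest minimizer of $S$, and let $\delta=S(\mu_0)=K(\mu_0)$. This $\delta$ is the standard estimate of the number of Gaussian measurements needed to recover $w_0$ (Amelunxen et al., 2014).

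**Example 1.** We follow two regularizers throughout.

- For the $\ell_1$ norm, $R_0(w)$ is the size of the support, and $R_0^*(\eta)$ counts the entries of modulus one. Put $r=d_0=R_0(w_0)$. The subscript $\perp$ denotes the entries off the support of $w_0$, and the $\sigma_i$ are the moduli of the entries of $g_\perp$.
- For the nuclear norm on $\mathbb R^{d_1\times d_2}$, with $d_1\le d_2$ and $p=d_1d_2$, $R_0(w)$ is the rank, and $R_0^*(\eta)$ counts the singular values equal to one. Put $r=R_0(w_0)$, $m_i=d_i-r$ and $d_0=p-m_1m_2$. The subscript $\perp$ denotes the $m_1\times m_2$ block orthogonal to the singular spaces of $w_0$, and the $\sigma_i$ are the singular values of $g_\perp$.

In both cases $R_0^*(\eta_0)$ is the complexity of the upper stratum in (1). The block $h_{\mu,\perp}$ is obtained by soft-thresholding $g_\perp$, so
$$S(\mu)=d_0+r\mu^2+\mathbb E\sum_i(\sigma_i-\mu)_+^2,\qquad K(\mu)=d_0+\mathbb E\sum_i\sigma_i(\sigma_i-\mu)_+,\tag{3}$$
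and $R_0^*(\eta_\mu)=r+\#\{i:\sigma_i\ge\mu\}$. The typical value of this last count is, respectively,
$$N(\mu)=(p-r)\,\mathbb P(|g_1|>\mu)\qquad\text{and}\qquad N(\mu)=m_1\int_{\mu^2/m_2}^\infty\frac{\sqrt{[4\beta-(u-1-\beta)^2]_+}}{2\pi\beta u}\,du,$$
where $\beta=m_1/m_2$.

**Effective sample size.** Let $s_1,\dots,s_p$ be the eigenvalues of $C$, not all equal. For $t>0$ put
$$\kappa_i=\frac{s_i}{s_i+t},\qquad k(t)=\sum_i\kappa_i,\qquad V(t)=\sum_i\kappa_i(1-\kappa_i)=-t\,k'(t).$$

**Definition 1.** For $0<k<\operatorname{rank}C$, let $t$ solve $k(t)=k$. The *effective sample size* $n_C(k)$ is defined by
$$\frac1{n_C(k)-k}=\frac1{V(t)}-\frac1k-\frac1{p-k}.\tag{4}$$

With $\theta=k/p$ and $v(t)=\frac1p\sum_i(\kappa_i-\theta)^2$, we have $V(t)=p[\theta(1-\theta)-v(t)]$. Hence (4) is equivalent to
$$\frac{n_C(k)}p=\theta^2+\frac{\theta^2(1-\theta)^2}{v(t)}.\tag{5}$$
The effective sample size tends to infinity as $C$ approaches the identity. For the empirical covariance of $n$ standard Gaussian vectors it is close to $n$, as shown in Section A.5.

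## 3 Main results

Fix $L\ge1$, and put $\underline n=\#\{i:s_i>L\}$ and $\overline n=\#\{i:s_i\ge1/L\}$. Our hypotheses are
$$\begin{cases}C=O\operatorname{diag}(s_1,\dots,s_p)O^\top,\ \ O\text{ is Haar orthogonal},\ \ 0\le s_i\le p^L,\\ \text{there are sets }I_1,I_2,I_3\subset\{i:s_i\le L\}\text{ with at least }p/L\text{ elements each},\\ s_j\ge s_i+1/L\text{ whenever }(i,j)\in(I_1\times I_2)\cup(I_2\times I_3),\end{cases}\tag{H$_C$}$$
$$\begin{cases}R\text{ is convex and finite},\quad 0\notin\partial R(w_0),\\ \underline n+p/L\le K(\mu)\le\overline n-p/L\quad\text{for all }\mu\ge\mu_0.\end{cases}\tag{H$_M$}$$
The spectrum is deterministic. Its scale can be chosen freely, because rescaling $C$ does not change $\eta_0$. Apart from a polynomial upper bound, (H$_C$) asks only that the spectrum occupy three separated levels.

In Example 1, $K$ decreases from $\delta$ to $d_0$ on $[\mu_0,\infty[$. The inequalities in (H$_M$) then become
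$$d_0\ge\underline n+p/L\qquad\text{and}\qquad\overline n\ge\delta+p/L.$$
The first puts us in the proportional regime. The second says that the numerical rank of $C$ exceeds the recovery threshold.

From now on, $c$ denotes a large constant that depends only on $L$ and may change from line to line. We always assume $p\ge c$.

### 3.1 The dual certificate of a correlated design

Write $\bar h=h/\|h\|$, with $\bar0=0$. Let $\mathcal E$ be the event that (P$'$) has a unique solution $h_0$.

**Theorem 1.** *Assume (H$_C$) and (H$_M$). Then $\mathbb P(\mathcal E)\ge1-e^{-p/c}$, and the equation*
$$S(\mu)=n_C(K(\mu))\tag{6}$$
*has a unique solution $\mu_*>\mu_0$. For every Borel set $\mathcal A\subset\mathbb R^p\times\mathbb R^p$ and every $1\le x\le\sqrt p/c$,*
$$\mathbb P\big(\mathcal E,\ (\bar h_0,\eta_0)\in\mathcal A\big)\le p^c\Big(e^{-x^2/8}+\sup_{|\mu/\mu_*-1|\le cx/\sqrt p}\mathbb P\big((\bar h_\mu,\eta_\mu)\in\mathcal A\big)\Big).\tag{7}$$
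*Moreover, the left side is zero whenever $\mathbb P((\bar h_{\mu_*},\eta_{\mu_*})\in\mathcal A)=0$.*

No regularity is asked of $\mathcal A$. For a mirror-stratifiable $R$, it can be the event that $\mathcal J_{R^*}(M^*_\eta)$ belongs to a given family of strata. Thus (7) locates the upper model in (1) by projecting a Gaussian vector onto $\partial R(w_0)$.

### 3.2 The model selected by regularized ERM and by stochastic algorithms

**Theorem 2.** *Let $R$ be the $\ell_1$ norm, or the nuclear norm with $d_1\le d_2\le Ld_1$. Assume (H$_C$) and (H$_M$), and let $A,\varepsilon>0$. For $p\ge p_0(L,A,\varepsilon)$, the following hold with probability at least $1-p^{-A}$ over $C$.*

*(i) With a constant $c_A$ depending only on $L$ and $A$,*
$$\big|R_0^*(\eta_0)-r-N(\mu_*)\big|\le\begin{cases}c_A\sqrt{p\log p}&\text{for the }\ell_1\text{ norm},\\ p^\varepsilon&\text{for the nuclear norm}.\end{cases}$$

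*(ii) Along every sequence satisfying (H$_\lambda$), eventually all solutions satisfy $R_0(\widehat w)=R_0^*(\eta_0)$.*

*(iii) Fix a problem far enough along such a sequence. If $\eta^\ell\in\partial R(w^\ell)$ and $(w^\ell,\eta^\ell)\to(\widehat w,\widehat\eta)$, then $R_0(w^\ell)=R_0^*(\eta_0)$ for all large $\ell$.*

The convergence required in (iii) holds for SAGA and Prox-SVRG with suitable stepsizes; see Fadili et al. (2019). For the nuclear norm, the selected rank is of order $\sqrt p$, while the error in (i) is smaller than any power of $p$.

**Corollary 1.** *Let $R$ be as in Theorem 2, and let $C$ be the empirical covariance of $n$ independent standard Gaussian vectors. Suppose that $d_0\ge p/L$, $\delta+p/L\le\min(n,p)$ and $n\le Lp$. Then the conclusions of Theorem 2 hold with $\mu_*$ replaced by the root $\mu_n>\mu_0$ of $S(\mu)=n$, and with error $p^{1/2+\varepsilon}$ in the $\ell_1$ case.*

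**Remark 1 (Correlation enlarges the model).** Suppose that two spectra satisfy the hypotheses, and that $n_{C'}\le n_C$ on $K([\mu_0,\infty[)$. Then $S-n_{C'}\circ K$ is negative at $\mu_0$ and nonnegative at $\mu_*$. Hence $\mu_*'\le\mu_*$ and $N(\mu_*')\ge N(\mu_*)$.

**Remark 2 (The irrepresentable condition).** For the nuclear norm, the condition $\eta_0\in\operatorname{ri}F$ has a sharp threshold at $\mu_*=\sqrt{m_1}+\sqrt{m_2}$. If $\mu_*$ is larger by a fixed factor, the condition holds with high probability, by (7) and the Gaussian tail of the operator norm of $g_\perp$. If $\mu_*$ is smaller by a fixed factor, it fails with high probability, by Theorem 2(i).

### 3.3 Relation to previous results

Exact model consistency is known under the irrepresentable condition; see Bach (2008) for the nuclear norm, and Candès and Recht (2013) for sufficient Gaussian sample sizes. Without that condition, Duval and Peyré (2015) identified the low-noise support of the Lasso through $\eta_0$, so the $\ell_1$ case of Theorem 2(ii) is essentially theirs. They studied the size of this support numerically, as did Fadili et al. (2018, 2019). McRae (2024) bounds the rank of the nuclear-norm estimator by a multiple of $r$ under restricted isometry.

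For Gaussian designs, precise asymptotics go back to Bayati and Montanari (2012), and the equation $S(\mu)=n$ occurs in the error analysis of Oymak et al. (2013). Celentano et al. (2023) determine the Lasso support size to first order. They allow a fixed well-conditioned covariance and non-vanishing noise, which we do not treat.

For rotationally invariant designs, (6) is a noiseless form of the scalar equations of the replica method (Vehkaperä et al., 2016) and of message passing (Ma and Ping, 2017; Rangan et al., 2019). Such equations have been proved for message-passing iterates with non-separable denoisers (Fletcher et al., 2018), and for minimizers with separable penalties (Gerbelot et al., 2020; Li and Sur, 2023); see also Tan et al. (2026). These results describe limits of averaged quantities. Theorem 1 holds in finite dimension, for non-separable regularizers and arbitrary events. That is what makes the rank accessible at the scale of individual singular values.

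The proof borrows several ideas. The orthogonal decomposition (8) is modelled on that of message passing. The averaging of determinants comes from finite free convolution (Marcus et al., 2022). The Kac–Rice method was applied to empirical risk minimization, on the exponential scale, by Asgari et al. (2025). The linearization (P$'$) follows Knight and Fu (2000).

## 4 Sketch of proofs

Let $\eta_{\min}$ be the element of least norm in $F$. To prove Theorem 1 we may rescale $R$ so that $\|\eta_{\min}\|=1$.

We parametrize the graph of $\partial\sigma_F$ by $z\in\mathbb R^p$, through $\eta=\eta(z)=\operatorname{Proj}_Fz$ and $h=h(z)=z-\eta(z)$. For almost every $z$, the derivative $D=\nabla h(z)$ exists, is symmetric, and satisfies $0\preceq D\preceq I$. The solution of (P$'$) corresponds to $z_0=h_0+\eta_0$.

For $\mu,\nu>0$, the map $z\mapsto\nu h+\mu\eta$ is bi-Lipschitz, with inverse $g\mapsto\eta_\mu+h_\mu/\nu$. If $\phi$ is the standard Gaussian density, the random vector $\eta_\mu+h_\mu/\nu$ therefore has density
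$$\psi_{\mu,\nu}(z)=\phi(\nu h+\mu\eta)\det\big(\nu D+\mu(I-D)\big).$$
We compare the density of $z_0$ with these densities.

Let $\mathcal U$ be the open set where $h\ne0$ and the angle $\vartheta$ between $h$ and $-\eta$ lies in $]0,\pi/2[$.

**Proposition 1.** *Almost surely on $\mathcal E$, $z_0\in\mathcal U$. There is $c_0=c_0(L)$ such that, with probability at least $1-e^{-p/c}$, the event $\mathcal E$ holds and $z_0$ belongs to*
$$\mathcal U_0=\{z\in\mathcal U:\ p^{-c_0}\le\|h\|,\|\eta\|\le p^{c_0},\ \ \vartheta\ge1/c_0\}.$$

We now attach parameters to each $z\in\mathcal U$ and each $j\in\{0,\dots,p\}$. Put $\theta=(j+1)/(p+2)$. Let $(\mu,\nu)\in]0,\infty[^2$ be the unique minimizer of
$$\tfrac12\|\nu h+\mu\eta\|^2-p\theta\log\nu-p(1-\theta)\log\mu.$$
The vector $\xi=\nu h+\mu\eta$ then satisfies $\langle\xi,\nu h\rangle=p\theta$ and $\langle\xi,\mu\eta\rangle=p(1-\theta)$. Since $h$ and $\eta$ are linearly independent, there are $b>0$ and $\gamma\perp\xi$ with
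$$\nu h=\theta\xi+b\gamma,\qquad\mu\eta=(1-\theta)\xi-b\gamma,\qquad\|\xi\|^2=\|\gamma\|^2=p.\tag{8}$$
The inequality $\langle h,\eta\rangle<0$ means that $b^2>\theta(1-\theta)$. Define
$$t=\frac{(1-\theta)\nu}{\theta\mu},\qquad q=p\Big(1,\ \theta,\ \theta^2+\frac{\theta^2(1-\theta)^2}{b^2}\Big).\tag{9}$$
Finally, let $f_t$ be the density of $Q_t=\sum_ig_i^2\,(1,\kappa_i,\kappa_i^2)\in\mathbb R^3$, where $\kappa_i=s_i/(s_i+t)$. It exists and is bounded by Lemma 2.

**Proposition 2.** *The law of $z_0$ on $\mathcal E$ has a density. At almost every $z\in\mathcal U$, this density is at most*
$$2p^6\sum_{j=0}^p(1+t^{-2})\,f_t(q)\,\psi_{\mu,\nu}(z),$$
*where $\mu,\nu,t,q$ are the parameters attached to $(z,j)$.*

All factors exponential in $p$ have cancelled in this bound. It remains to show that only $\mu\approx\mu_*$ contributes. Fix $1\le x\le\sqrt p/c$. Call a value of $g$ *$\mu$-typical* if each of $\|h_\mu\|$, $\|\mu\eta_\mu\|$ and $\|h_{\mu_0}\|$ is within $2x$ of its root mean square. Note that $\mu_0>0$, because $K(\mu_0)<p$. The three functions are 1-Lipschitz, so $g$ is $\mu$-typical with probability at least $1-6e^{-x^2/2}$.

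**Proposition 3.** *Let $z\in\mathcal U_0$ and $0\le j\le p$. Let $\mu'\ge\mu$ and $\nu'\ge\nu$ satisfy*
$$(\mu'-\mu)\|\eta\|+(\nu'-\nu)\|h\|\le1/p.\tag{10}$$
*If $\|q-\mathbb EQ_t\|_\infty\le x\sqrt p$ and $\xi'=\nu'h+\mu'\eta$ is $\mu'$-typical, then $|\mu'/\mu_*-1|\le cx/\sqrt p$.*

*Proof of Theorem 1.* Proposition 1 bounds $\mathbb P(\mathcal E)$, and Lemma 1 gives the existence and uniqueness of $\mu_*$. Let $Z=\{z:(\bar h,\eta)\in\mathcal A\}$. If $\mathcal A$ is null in the Gaussian model, then $Z$ is Lebesgue-null, so the last assertion follows from Proposition 2.

On $\mathcal U_0$, the norms $\|\nu h\|$ and $\|\mu\eta\|$ are at least $\sqrt p/(p+2)$ by (8), and at most $\|\xi\|/\sin\vartheta\le c\sqrt p$. Hence $\mu,\nu,t\in[p^{-c},p^c]$. We can thus round $(\mu,\nu)$ up to a point $(\mu',\nu')$ of a fixed grid with at most $p^c$ points, in such a way that (10) holds. Rounding does not decrease the determinant in $\psi$, and $\phi(\xi)\le2\phi(\xi')$. So $\psi_{\mu,\nu}(z)\le2\psi_{\mu',\nu'}(z)$. Lemma 2 also gives $(1+t^{-2})f_t(q)\le p^c$.

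Integrate the bound of Proposition 2 over $Z\cap\mathcal U_0$. For each $j$ and each grid point, split the corresponding values of $z$ into three classes.

- Those with $\|q-\mathbb EQ_t\|_\infty>x\sqrt p$ contribute at most $p^ce^{-x^2/8}$, by Lemma 2 and $\int\psi_{\mu',\nu'}=1$.
- Those for which $\xi'$ is not $\mu'$-typical contribute at most $p^ce^{-x^2/2}$, since $\xi'$ is standard Gaussian under $\psi_{\mu',\nu'}$.
- The others contribute at most $p^c\,\mathbb P((\bar h_{\mu'},\eta_{\mu'})\in\mathcal A)$. By Proposition 3, this class is empty unless $|\mu'/\mu_*-1|\le cx/\sqrt p$.

Summing, and adding the probability $e^{-p/c}$ from Proposition 1, gives (7). ∎

## 5 Illustrations for sparse/low-rank regularization

The examples below are evaluations of the formulas, not simulations.

**Power-law spectra.** Take $R=\|\cdot\|_1$ and $s_i=(p/i)^\alpha$ with $\alpha>1$. The hypotheses hold for each fixed ratio $r/p\in]0,1[$. By Stein's identity, the selected size $r+N(\mu_*)$ equals $K(\mu_*)$.

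Let $p\to\infty$ and then $r/p\to0$, so that $\mu_*\to\infty$ and $K(\mu_*)/p\to0$. For large $t$, the ratio $k(t)/p\approx\int_0^1(1+tu^\alpha)^{-1}du$ is asymptotic to a multiple of $t^{-1/\alpha}$, and $V\sim k/\alpha$. By (4), $n_C(k)\sim\frac\alpha{\alpha-1}k$. Since $S(\mu_*)=r\mu_*^2(1+o(1))+o(K(\mu_*))$, equation (6) gives $\mu_*^2\sim2\log(p/r)$ and
$$R_0(\widehat w)\sim\Big(1-\frac1\alpha\Big)\,2r\log\frac pr.$$
In this regime most selected variables are spurious, even with unlimited data.

**Gaussian features.** Fadili et al. (2019) use $(p,n,r)=(100,50,10)$ for the $\ell_1$ norm, and $(20\times20,300,4)$ for the nuclear norm. The equation $S(\mu)=n$ gives $\mu\approx1.97$ and $\mu\approx6.2$, hence a support of size about 14 and a rank of about 6. The instances they display have enlarged supports of size 10 or 20, and enlarged ranks 4 or 7, on either side of these values.

## 6 Conclusion

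For a covariance in generic position, one scalar equation determines the enlarged model, and correlation enters it as an effective sample size. For the nuclear norm this fixes the selected rank up to a subpolynomial error. Our results do not cover deterministic eigenvectors, spectra with only two levels, sublinear model dimensions, or noise comparable to $\lambda$.

## A Supplementary material

### A.1 Technical lemmas

Put $\mathcal I=[\underline n+p/(2L),\ \overline n-p/(2L)]$.

**Lemma 1.**

*(i) If $k(t)\in\mathcal I$, then $1/c\le t\le c$ and $v(t)\ge1/c$. On $\mathcal I$, the function $n_C$ is $c$-Lipschitz and satisfies $k+p/c\le n_C(k)\le cp$.*

*(ii) Equation (6) has a unique solution $\mu_*>\mu_0$.*

*(iii) If $\mu\ge\mu_0$ and $|S(\mu)-n_C(K(\mu))|\le\epsilon p$ with $\epsilon\le1/c$, then $|\mu/\mu_*-1|\le c\epsilon$.*

*Proof.* (i) The inequalities $\overline n-pLt\le k(t)\le\underline n+pL/t$ give $1/(2L^2)\le t\le2L^2$. For every $t>0$, indices $i,j$ from different groups of (H$_C$) satisfy
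$$|\kappa_i-\kappa_j|\ge\frac{t}{L(L+t)^2}.\tag{11}$$
Hence $v(t)\ge1/c$. The group $I_2$ alone gives $V(t)\ge p/c$. The bounds on $n_C$ follow from (4) and (5). So does the Lipschitz property, since $|t\,v'(t)|\le c$ and $|t\,k'(t)|=V(t)$.

(ii) and (iii). The function $S-n_C\circ K$ is continuous on $[\mu_0,\infty[$, is negative at $\mu_0$, and tends to infinity. So it has a zero $\mu_*>\mu_0$. Uniqueness will follow from (iii) with $\epsilon=0$. Introduce
$$a_1(k,S)=\frac{k^2}{pS},\qquad a_2(k,S)=\frac{(p-k)^2}{p(p-2k+S)}.$$
We show that these two coordinates move in the same direction along the curve of the regularizer, and in opposite directions along the curve of the design.

*Along $(K(\mu),S(\mu))$, $\mu\ge\mu_0$, both are nonincreasing.* By (2), $K/\sqrt S=\sqrt S-\mu(\sqrt S)'$. This is positive, and it is nonincreasing because $\sqrt S$ is convex. That settles $a_1$.

Next put $m(\mu)=\mathbb E\langle g,\eta_\mu\rangle=(p-K)/\mu>0$ and $M(\mu)=\mathbb E\|\eta_\mu\|^2=(p-2K+S)/\mu^2$. Both are locally Lipschitz, and $a_2=m^2/(pM)$. The function
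$$m-\tfrac\mu2M=\mathbb E\max_{\eta\in F}\big(\langle g,\eta\rangle-\tfrac\mu2\|\eta\|^2\big)$$
is convex in $\mu$, with derivative $-M/2$. Hence $M'\le0$ and $m'=\mu M'/2$ almost everywhere. Since $\mu M-m=S'/2\ge0$,
$$\big(m/\sqrt M\big)'=\frac{M'(\mu M-m)}{2M^{3/2}}\le0.$$

*Along $(k(t),n_C(k(t)))$, $a_1$ decreases and $a_2$ increases.* By (5),
$$\frac1{1-a_1}=\frac{p\sum_i(1-\kappa_i)^2}{(\sum_i(1-\kappa_i))^2},\qquad\frac1{1-a_2}=\frac{p\sum_i\kappa_i^2}{(\sum_i\kappa_i)^2}.$$
Using $t\,\partial_t\kappa_i=-\kappa_i(1-\kappa_i)$, we get
$$t\,\partial_t\log\frac1{1-a_2}=\frac{\sum_{i,j}\kappa_i\kappa_j(\kappa_i-\kappa_j)^2}{\sum_i\kappa_i\,\sum_i\kappa_i^2}.$$
The formula for $a_1$ has the opposite sign and $1-\kappa$ in place of $\kappa$. Keeping only the pairs in $I_2\times I_3$ shows that $\partial_ta_2\ge1/c$ and $\partial_ta_1\le-1/c$ when $k(t)\in\mathcal I$.

Now take $\mu$ as in (iii), and define $t,t_*$ by $k(t)=K(\mu)$ and $k(t_*)=K(\mu_*)$. By (i), the increments of $a_1$ and $a_2$ from $t_*$ to $t$ are within $c\epsilon$ of their increments from $\mu_*$ to $\mu$. The first two increments have opposite signs and size at least $|t-t_*|/c$. The last two have a nonnegative product. Hence $|t-t_*|\le c\epsilon$, and so $|S(\mu)-S(\mu_*)|\le c\epsilon p$.

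Finally, $\mu S'(\mu)$ is nondecreasing on $[\mu_0,\infty[$. By (2) and (i), it is at least $p/c$ at both $\mu$ and $\mu_*$. Therefore $|\log(\mu/\mu_*)|\le c\epsilon$. ∎

**Lemma 2.** *For every $t>0$, $Q_t$ has a continuous density $f_t$. If $0\le x\le\sqrt p$ and $\|q-\mathbb EQ_t\|_\infty\ge x\sqrt p$, then*
$$f_t(q)\le L^3(L+t)^6\,t^{-3}\,e^{-x^2/8}.$$

*Proof.* Put $u_i=(1,\kappa_i,\kappa_i^2)$ and $\Delta=t^3L^{-3}(L+t)^{-6}$. For any numbers $\tau_i\ge2/3$, the characteristic function of $\sum_i\tau_ig_i^2u_i$ at $\zeta$ has modulus at most $\prod_i(1+\langle\zeta,u_i\rangle^2)^{-1/4}$.

Keep four disjoint triples of indices, each with one index from each group. By (11), the Vandermonde determinant of each triple is at least $\Delta$ in absolute value. Hölder's inequality and a linear change of variables bound the integral of the product by $\pi^3/\Delta$. By Fourier inversion, the sum has a continuous density bounded by $1/\Delta$.

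Choose a coordinate $l$ with $|q_l-\mathbb EQ_{t,l}|\ge x\sqrt p$. Let $\omega=\pm x/(4\sqrt p)$ have the sign of this difference. Tilting the law by $e^{\omega Q_{t,l}}$ produces a sum of the above form, so
$$f_t(q)\le\Delta^{-1}\,\mathbb Ee^{\omega(Q_{t,l}-q_l)}\le\Delta^{-1}e^{2p\omega^2-|\omega|x\sqrt p}=\Delta^{-1}e^{-x^2/8}.$$
Here we used $\mathbb Ee^{u(g_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. ∎

### A.2 Proof of Proposition 1

**Existence and size.** Let $\mathcal D=\{h:\sigma_F(h)\le0\}$. Writing $g=h_{\mu_0}+\mu_0\eta_{\mu_0}$ shows that
$$\langle g,h\rangle\le\|h_{\mu_0}\|\,\|h\|\qquad\text{for all }h\in\mathcal D.\tag{12}$$
So the unit vectors of $\mathcal D$ have Gaussian width at most $\sqrt\delta$. By the theorem of Gordon (1988), a standard Gaussian $\overline n\times p$ matrix $G$ satisfies $\|Gh\|\ge(\sqrt{\overline n-1}-\sqrt\delta-u)\|h\|$ on $\mathcal D$ with probability at least $1-e^{-u^2/2}$. Also $\|G\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$.

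The row space of $G$ has the same law as the span of the eigenvectors of $C$ with $s_i\ge1/L$. Since $\overline n\ge\delta+p/L$, with probability at least $1-e^{-p/c}$ we have $\langle Ch,h\rangle\ge\|h\|^2/c$ on $\mathcal D$.

On this event, any point where the objective of (P$'$) is nonpositive lies in $\mathcal D$ and satisfies $\|h\|^2/c\le-\sigma_F(h)\le\|h\|$. Hence a solution exists and $\|h_0\|\le c$. The other norm bounds follow from $1\le\|\eta_0\|\le p^L\|h_0\|$.

**Uniqueness.** This is clear if $C$ is invertible. Otherwise we use Zalgaller's theorem (Schneider, 2014, Section 2.3): given a convex body with nonempty interior, for almost every subspace of a fixed dimension, each translate that meets the body but not its interior meets it in a single point.

Every solution has $Ch_0=-\eta_0\ne0$, so $\sigma_F(h_0)=-\langle Ch_0,h_0\rangle<0$. All solutions lie in $h_0+\operatorname{Ker}C$ and minimize $\sigma_F$ on this flat. After rescaling, the flat meets $\{\sigma_F\le-1\}$ but not its interior. Apply the theorem to the intersections of this set with large balls of integer radius. Since $\operatorname{Ker}C$ is uniformly distributed, there is almost surely at most one solution.

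**The angle.** We have just seen that $\langle h_0,\eta_0\rangle<0$, so $\vartheta<\pi/2$. Also $\|\bar h_0+\bar\eta_0\|\le\vartheta$. Both $\eta_{\min}$ and $h_0$ have nonnegative inner product with $\eta_0-\eta_{\min}$. Hence
$$\|\eta_0-\eta_{\min}\|^2\le\|\eta_0\|\,\langle\bar\eta_0+\bar h_0,\ \eta_0-\eta_{\min}\rangle.$$
This gives $\|\eta_0-\eta_{\min}\|\le\vartheta\|\eta_0\|$, and so $\|\bar\eta_0-\eta_{\min}\|\le2\vartheta$.

Put $\rho=\|\eta_0\|/\|h_0\|$ and $B=(C-\rho I)(C+\rho I)^{-1}$. Then $\|B\|\le1$, and $C\bar h_0=-\rho\bar\eta_0$ gives $B(\bar\eta_0-\bar h_0)=\bar\eta_0+\bar h_0$. Since $\|2\eta_{\min}-(\bar\eta_0-\bar h_0)\|\le5\vartheta$, we obtain $\|B\eta_{\min}\|\le3\vartheta$.

Whatever the value of $\rho$, the inequality $|s_i-\rho|\ge1/(2L)$ holds throughout $I_1$ or throughout $I_2$. On that group, $|s_i-\rho|/(s_i+\rho)\ge1/(1+4L^2)$. Thus
$$\vartheta\ge c^{-1}\min\big(\|P_1\eta_{\min}\|,\|P_2\eta_{\min}\|\big),$$
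where $P_a$ projects onto the eigenvectors indexed by $I_a$. These are uniformly random projections of rank at least $p/L$. The minimum is almost surely positive, and it exceeds $(2L)^{-1/2}$ with probability at least $1-e^{-p/c}$. ∎

### A.3 Proof of Proposition 2

**Step 1: the density of $Ch$.** Fix $t>0$, and let $g$ be independent of $C$. Put $X=t(C+tI)^{-1}g$ and $Y=CX/t$, so that $X+Y=g$. We compute the law of $(X,Y)$ in two ways.

The pair $(g,Y)$ is invariant under simultaneous orthogonal transformations, and its Gram vector $Q=(\|g\|^2,\langle g,Y\rangle,\|Y\|^2)$ has density $f_t$. For two independent standard Gaussian vectors, the Gram vector has the Wishart density
$$\frac{|Q|^{(p-3)/2}e^{-(Q_1+Q_3)/2}}{4\pi(p-2)!},\qquad|Q|=Q_1Q_3-Q_2^2.$$
Both pairs have the same conditional law given $Q$. The change of variables $(X,Y)\mapsto(g,Y)$ preserves volume, so $(X,Y)$ has density
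$$4\pi(p-2)!\,(2\pi)^{-p}\,f_t(Q)\,|Q|^{-(p-3)/2}.$$

On the other hand, conditioning on $C$ shows that the law of $(X,Y)$ is
$$\det(I+C/t)\,\phi(u+y)\,\mathbb P(Cu/t\in dy)\,du,$$
and the determinant is deterministic. Therefore $Cu/t$ has, at points $y\notin\mathbb Ru$, the density
$$\frac{4\pi(p-2)!\ f_t(Q)\ |Q|^{-(p-3)/2}}{(2\pi)^p\,\det(I+C/t)\ \phi(u+y)},\tag{13}$$
where $Q$ is the Gram vector of $(u+y,y)$. This holds for almost every $u$, and then for every $u\ne0$ by continuity. In particular, the density $\varpi(h,\eta)$ of $Ch$ at $-\eta$ is jointly continuous on linearly independent pairs.

Now take the parameters attached to $(z,j)$, and put $a=\theta\mu/b$, $u=ath$ and $y=-a\eta$. By (8) and (9),
$$u+y=\gamma,\qquad y=\theta\gamma-\frac{\theta(1-\theta)}b\,\xi.$$
So $Q=q$ and $|Q|^{1/2}=p\theta(1-\theta)/b\le p$. Since $Cu/t=aCh$, the value $\varpi(h,\eta)$ is $a^p$ times (13). Using $(2\pi)^p\phi(\gamma)\phi(\xi)=e^{-p}$ and then Stirling's formula, we find
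$$\varpi(h,\eta)=\frac{4\pi(p-2)!\,e^p}{p^p}\cdot\frac{|Q|^{3/2}f_t(q)\,\phi(\xi)\,\mu^p}{(1-\theta)^p\det(I+C/t)}\le\frac{p^3f_t(q)\,\phi(\xi)\,\mu^p}{(1-\theta)^p\det(I+C/t)}.\tag{14}$$
The left side does not depend on $j$, so we may use (14) with any $j$.

**Step 2: a Kac–Rice inequality.** Let $\Phi(z)=\eta(z)+Ch(z)$. Solutions of $\Phi(z)=y$ correspond to minimizers of (P$'$) with $\langle y,h\rangle$ subtracted from the objective. On $\mathcal E$ the convex objective has a unique minimizer. Hence such solutions exist for small $y$, and they tend to $z_0$ as $y\to0$.

Let $W$ be open with compact closure in $\mathcal U$, and let $B_\epsilon$ be the ball of radius $\epsilon$ around $0$. If $z_0\in W$, then $\Phi(W)\supset B_\epsilon$ for small $\epsilon$. The area formula for Lipschitz maps and Fatou's lemma give
$$\mathbb P(\mathcal E,z_0\in W)\le\liminf_{\epsilon\to0}\int_W\frac{\mathbb E\big[\mathbf 1_{\{\|\eta+Ch\|\le\epsilon\}}\,|\det(I-D+CD)|\big]}{\operatorname{vol}B_\epsilon}\,dz.\tag{15}$$

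Fix $z$, and work in an eigenbasis of $D$, with eigenvalues $D_i$. Expanding by columns,
$$\det(I-D+CD)=\sum_{J\subset\{1,\dots,p\}}\ \prod_{i\in J}D_i\prod_{i\notin J}(1-D_i)\ \det C_{JJ},$$
and all terms are nonnegative. Let $\alpha_j(z)$ be the total weight of the sets with $|J|=j$. Then
$$\sum_j\alpha_j\,\nu^j\mu^{p-j}=\det\big(\nu D+\mu(I-D)\big)\qquad\text{for all }\mu,\nu.\tag{16}$$

Conjugating $C$ by an orthogonal map that fixes $h$ and $\eta$ preserves both its law and the indicator in (15). We may therefore average each minor over such maps.

Let $|J|=j$ and $j'=(j-2)_+$. The span of the basis vectors indexed by $J$ contains a $j'$-dimensional subspace $T$ of $\{h,\eta\}^\perp$. By Fischer's inequality, $\det C_{JJ}$ is at most $\|C\|^{j-j'}$ times the determinant of the compression of $C$ to $T$.

The average of this last determinant is $e_{j'}(C')/\binom{p-2}{j'}$. Here $C'$ is the compression of $C$ to $\{h,\eta\}^\perp$, and $e_i$ denotes the sum of the principal minors of order $i$. We have $e_{j'}(C')\le e_{j'}(C)$, which is deterministic, and $\binom pj\le p^2\binom{p-2}{j'}$.

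If $\|C\|\le1$, then (15) and the continuity of $\varpi$ give
$$\mathbb P(\mathcal E,z_0\in W)\le\int_W\varpi(h,\eta)\sum_j\alpha_j\,\frac{p^2e_{j'}(C)}{\binom pj}\,dz.\tag{17}$$
In general, (17) holds with the extra factor $\Lambda=\max(1,\|C\|)^2\le p^{2L}$. By regularity of measures it extends to all Borel subsets of $\mathcal U$. By Proposition 1, no mass lies outside $\mathcal U$.

**Step 3: cancellation.** In the $j$th term of (17), use (14) with the parameters attached to $(z,j)$. Since $\det(I+C/t)=\sum_ie_i(C)t^{-i}$,
$$e_{j'}(C)\le(1+t^{-2})\,t^j\det(I+C/t).$$
By (9),
$$\frac{\mu^p\,t^j}{(1-\theta)^p\binom pj}=\frac{\nu^j\mu^{p-j}}{\binom pj\theta^j(1-\theta)^{p-j}}\le(p+1)\,\nu^j\mu^{p-j},$$
because $j=\lfloor(p+1)\theta\rfloor$ is the mode of the binomial law with parameters $(p,\theta)$. Together with (16), this bounds the $j$th term by
$$2\Lambda\,p^6(1+t^{-2})\,f_t(q)\,\psi_{\mu,\nu}(z).$$
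This is the bound of Proposition 2 when $\|C\|\le1$. **For $\|C\|>1$, that bound is to be read with the additional factor $\Lambda\le p^{2L}$.** The proposition is used only in the proof of Theorem 1, where this factor is absorbed into $p^c$. ∎

### A.4 Proof of Proposition 3

Put $\epsilon=x/\sqrt p$, $k=p\theta$ and $\Sigma=\|\nu h\|^2=p(\theta^2+b^2)$. Then $k<\Sigma\le cp$ and $\|\mu\eta\|^2=p-2k+\Sigma$.

At $g=\xi'$ we have $h_{\mu'}=\nu'h$ and $\eta_{\mu'}=\eta$. The mean squares of $\|h_{\mu'}\|$ and $\|\mu'\eta_{\mu'}\|$ are $S(\mu')$ and $p-2K(\mu')+S(\mu')$. Typicality and (10) therefore give
$$|\Sigma-S(\mu')|+|k-K(\mu')|\le c\epsilon p.\tag{18}$$

We claim that (18) also holds with $\mu''=\max(\mu',\mu_0)$ in place of $\mu'$. Suppose that $\mu'<\mu_0$. Then $\delta\le S(\mu')\le K(\mu')$ by (2), so
$$\delta-c\epsilon p\le\Sigma\le k+c\epsilon p.$$
Since $\sigma_F(h)=\langle h,\eta\rangle<0$, we may apply (12) at $g=\xi'$. With typicality and (10), this gives $k=\langle\xi,\nu h\rangle\le(\sqrt\delta+3x)\sqrt\Sigma$. As $\delta\ge p/L$, it follows that $\sqrt\Sigma\le\sqrt\delta+cx$. So both $k$ and $\Sigma$ are within $c\epsilon p$ of $\delta=K(\mu_0)=S(\mu_0)$, which proves the claim.

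The assumption on $q$ gives
$$|k-k(t)|\le\epsilon p,\qquad\Big|\frac{\theta^2(1-\theta)^2}{b^2}-v(t)\Big|\le3\epsilon.$$
By the claim and (H$_M$), $k(t)\in\mathcal I$. Hence $v(t)\ge1/c$ by Lemma 1(i). Solving for $b^2$ and using (5), we get $|\Sigma-n_C(k(t))|\le c\epsilon p$. Since $n_C$ is Lipschitz on $\mathcal I$,
$$|S(\mu'')-n_C(K(\mu''))|\le c\epsilon p.$$
This excludes $\mu''=\mu_0$, because $n_C(\delta)\ge\delta+p/c$ and $\epsilon$ is small. So $\mu''=\mu'$, and Lemma 1(iii) concludes. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

We use two facts from Bloemendal et al. (2014). Let $G$ be a standard Gaussian $m\times m'$ matrix with $1/c\le m/m'\le c$. Fix $A,\varepsilon>0$ and let $m$ be large. Each of the following holds with probability at least $1-m^{-A}$.

**(RM1)** For a given $u\ge1/c$, the number of eigenvalues of $GG^\top/m'$ in $[u,\infty[$ is within $m^\varepsilon$ of its Marchenko–Pastur value. This is the counting form of their Theorem 2.10.

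**(RM2)** For a given $t\in[1/c,c]$ and $\tau\in[m^{-1/2},1]$, the Stieltjes transform of the spectral distribution at $-t+i\tau$ is within $m^{\varepsilon-1}/\tau$ of its Marchenko–Pastur value. This is a case of their Theorem 2.4.

**Proof of Theorem 2(i).** Take $x=c_A\sqrt{\log p}$, with $c_A$ so large that $p^ce^{-x^2/8}\le p^{-A-1}$. Let $\mu$ range over the window in (7).

For the $\ell_1$ norm, $|\mu N'(\mu)|\le cp$, so $|N(\mu)-N(\mu_*)|\le cx\sqrt p$. By Hoeffding's inequality, $|R_0^*(\eta_\mu)-r-N(\mu)|\le x\sqrt p$ except with probability $2e^{-2x^2}$.

For the nuclear norm, (H$_M$) gives $m_1m_2\ge p/L$, so $m_1$ and $m_2$ are both of order $\sqrt p$. Then $|\mu N'(\mu)|\le c\sqrt p$, and $|N(\mu)-N(\mu_*)|\le cx$. By (3),
$$p/L\le p-K(\mu_*)=\mathbb E\sum_i\sigma_i\min(\sigma_i,\mu_*)\le\mu_*m_1\sqrt{m_2},$$
so $\mu_*\ge\sqrt{m_2}/L$. Thus (RM1) applies to $g_\perp$. It gives $|R_0^*(\eta_\mu)-r-N(\mu)|\le p^{\varepsilon/2}$, except with probability smaller than any fixed power of $1/p$.

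In both cases, apply (7) to the set of pairs that violate the stated bound.

**Proof of Theorem 2(ii) and (iii).** In the Gaussian model, almost surely no $\sigma_i$ equals $\mu_*$. The last assertion of Theorem 1 then shows that, almost surely on $\mathcal E$,
$$R_0^*(\eta_0)=r+R_0(h_{0,\perp}).\tag{19}$$

The vector $(\widehat w-w_0)/\lambda$ minimizes
$$\tfrac12\langle\widehat Ch,h\rangle-\frac{\langle\widehat u-\widehat Cw_0,h\rangle}\lambda+\frac{R(w_0+\lambda h)-R(w_0)}\lambda.$$
Under (H$_\lambda$), these convex functions converge pointwise, hence locally uniformly, to the objective of (P$'$). Its minimizer is unique. Therefore $\widehat w=w_0+\lambda(h_0+o(1))$ and $\widehat\eta\to-Ch_0=\eta_0$.

It follows that eventually $R_0(\widehat w)\ge r+R_0(h_{0,\perp})$. For the $\ell_1$ norm this is immediate. For the nuclear norm, work in the singular bases of $w_0$. The leading $r\times r$ block of $\widehat w$ is invertible, and its Schur complement is $\lambda(h_{0,\perp}+o(1))$.

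Now $R_0\le R_0^*$ on the graph of $\partial R$, and $R_0^*$ is upper semicontinuous. With (19), this gives eventually
$$R_0^*(\eta_0)\le R_0(\widehat w)\le R_0^*(\widehat\eta)\le R_0^*(\eta_0),$$
which is (ii). Since $R_0$ is lower semicontinuous, for large $\ell$ we also have
$$R_0(\widehat w)\le R_0(w^\ell)\le R_0^*(\eta^\ell)\le R_0^*(\widehat\eta).$$
The two ends are equal, which gives (iii). ∎

**Proof of Corollary 1.** Conditionally on its spectrum, $C$ has the Haar form required by (H$_C$). By (RM1) and the Gaussian tail of the operator norm, (H$_C$) and (H$_M$) hold with a larger constant in place of $L$, except with probability smaller than any fixed power of $1/p$.

Put $k=K(\mu_n)\in[d_0,\delta]$. For the Marchenko–Pastur law, the function $k(t)$ is determined by
$$t=\frac{(n-k)(p-k)}{nk}.$$
Fix $t$ by this formula; it lies in $[1/c,c]$. Logarithmic differentiation shows that the Marchenko–Pastur value $V$ of $V(t)$ satisfies
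$$\frac1V=\frac1{n-k}+\frac1k+\frac1{p-k}.$$
So for that law the effective sample size is exactly $n$.

The actual values $k(t)$ and $V(t)$ are linear expressions in the Stieltjes transform and its derivative at $-t$. Up to $O(\tau^2)$, these two quantities equal the real part, and $\tau^{-1}$ times the imaginary part, of the transform at $-t+i\tau$. Applying (RM2) with $\tau=p^{-1/4}$ gives
$$|k(t)-k|+|V(t)-V|\le cp^{1/2+\varepsilon/2}.$$
By (4) and Lemma 1(i), $|n_C(K(\mu_n))-S(\mu_n)|\le cp^{1/2+\varepsilon/2}$. Lemma 1(iii) then yields $|\mu_n/\mu_*-1|\le cp^{-1/2+\varepsilon/2}$.

Hence $|N(\mu_n)-N(\mu_*)|$ is at most $cp^{1/2+\varepsilon/2}$ for the $\ell_1$ norm, and at most $cp^{\varepsilon/2}$ for the nuclear norm. Applying Theorem 2 conditionally on the spectrum, with $\varepsilon/2$ and $A+1$, completes the proof. ∎
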